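\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\eop}{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{\textbf{A Short Proof of Consistency for a Bayesian Nonparametric Estimator of Entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the consistency of the Dirichlet process entropy estimator of Al-Labadi, Patel, Vakiloroayaei and Wan (2019). It rests on one moment of the beta distribution and three counting arguments, and it assumes no earlier result on spacing estimators. The original statements are false for some of the parameter sequences that they allow. For a base measure with finite entropy and a logarithmic moment, the proof covers exactly the sequences for which the statement under the prior is true. It also gives a corrected statement under the posterior.

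\vspace{9pt}\noindent\textsc{Keywords:} Consistency, Dirichlet process, Entropy, Sample spacings, Uniform integrability.
\end{abstract}

\section{Introduction}

Differential entropy goes back to Shannon (1948) and is a standard measure of the spread of a distribution. For a distribution $P$ on the real line with density $p$, it is
\begin{equation}\label{entropy}
H(P)=-\int p(y)\log p(y)\,dy .
\end{equation}
We call it finite when the integral converges absolutely.

A classical way to estimate (\ref{entropy}) uses spacings. Let $Y_{(1)}\le\cdots\le Y_{(N)}$ be an ordered sample, let $m<N/2$ be a positive integer, and put
\[
l_i=\max(i-m,1),\qquad u_i=\min(i+m,N).
\]
The estimators of Vasicek (1976) and of Ebrahimi, Pflughoeft and Soofi (1994) are
\[
H^{V}_{m,N}=\frac1N\sum_{i=1}^N\log\frac{Y_{(u_i)}-Y_{(l_i)}}{2m/N},
\qquad
H^{EPS}_{m,N}=\frac1N\sum_{i=1}^N\log\frac{Y_{(u_i)}-Y_{(l_i)}}{(u_i-l_i)/N}.
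\]
Vasicek stated consistency, as $m\to\infty$ and $m/N\to0$, for densities with finite variance. Further limit theory is in van Es (1992) and El Haje Hussein and Golubev (2010). Beirlant, Dudewicz, Gy\"orfi and van der Meulen (1997) give a survey.

On the Bayesian side, Al-Labadi, Patel, Vakiloroayaei and Wan (2019), hereafter APVW, replaced the denominators above by random masses from a Dirichlet process with concentration $a$ and base measure $G$. Their main result (Lemma 3 of the arXiv version, to which we refer throughout) asserts that the resulting estimator $H_{m,N,a}$ tends to $H(G)$ in probability when
\begin{equation}\label{regime}
N\to\infty,\qquad m\to\infty,\qquad m/N\to0
\end{equation}
and $a\to\infty$. Their Lemma 4 is the posterior counterpart. The argument combines digamma expansions in three cases, a law of large numbers for negatively associated variables, and the consistency of $H^{EPS}_{m,N}$, which is quoted.

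The purpose of this paper is to give a short proof that needs none of these ingredients. Beyond the inequalities of Markov and Chebyshev, it uses three textbook facts: a distribution function with density $g$ has derivative $g$ almost everywhere; the weak law of large numbers for i.i.d.\ variables; and convergence in probability with uniform integrability implies convergence in mean. The complete proof is in Sections A.1--A.3.

The statement itself needs a correction. As printed, it is false even for the uniform and exponential distributions. Two conditions are implicit in the original argument. One is $am/N\to\infty$, which is used when terms of order $N/(am)$ are discarded. The other limits the effect of the sample range, and the quoted consistency of $H^{EPS}_{m,N}$ fails without it. We show that both conditions are necessary, so that imposing them loses no true case. APVW list no moment assumption on $G$, but one is needed. We use a logarithmic moment, which is weaker than Vasicek's finite variance.

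The plan of following one summand and proving uniform integrability is familiar from the nearest neighbour estimator of Kozachenko and Leonenko (1987). The closest works are Bulinski and Dimitrov (2018) and Devroye and Gy\"orfi (2021). The latter identify the logarithmic moment as the exact condition for $L_1$ consistency of that estimator. Both papers work with maximal functions, which are replaced here by counting. Ho, Park and Oh (2025) also use uniform integrability, for a partitioned spacing estimator under stronger assumptions. Our first counting step is the usual argument for the nearest neighbour density estimate of Loftsgaarden and Quesenberry (1965).

After recalling the Dirichlet process, we state the main result in Section 2. Section 3 treats the posterior and the choice of parameters. Section 4 contains the counterexamples, and Section 5 concludes. The numbered results are proved in the Appendix.

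\subsection{Dirichlet process}

Let $DP(a,G)$ denote the Dirichlet process of Ferguson (1973). Like APVW, we work with its finite approximation (Ishwaran and Zarepour, 2002). This has atoms $Y_1,\ldots,Y_N$ drawn independently from $G$ and, independently of them, weights
\[
(J_1,\ldots,J_N)\sim\mathrm{Dirichlet}(a/N,\ldots,a/N).
\]
The weights are exchangeable, so $J_k$ may be attached to $Y_{(k)}$. A sum of $\mu N$ of them, where $0<\mu<1$, has the $\mathrm{Beta}(a\mu,a(1-\mu))$ distribution. Given data $x=(x_1,\ldots,x_n)$, the posterior is $DP(a+n,G_x)$, where
\begin{equation}\label{post}
G_x=\frac{a}{a+n}\,G+\frac{1}{a+n}\sum_{k=1}^n\delta_{x_k}.
\end{equation}

\section{Bayesian Estimation of the Entropy}

Let $G$ have a density $g$. The estimator of APVW is
\begin{equation}\label{est}
H_{m,N,a}=\frac1N\sum_{i=1}^N\log\frac{Y_{(u_i)}-Y_{(l_i)}}{c_{i,a}},
\qquad c_{i,a}=\sum_{l_i<k\le u_i}J_k .
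\end{equation}
With $H^V_{m,N}$ computed from the same atoms, the difference
\[
W=H_{m,N,a}-H^V_{m,N}=\frac1N\sum_{i=1}^N\log\frac{2m/N}{c_{i,a}}
\]
depends only on the weights. The first proposition bounds it.

\begin{proposition}\label{weights}
If $am>N$, then $E|W|\le(am/N-1)^{-1/2}+2m/N$.
\end{proposition}

To treat the spacings, we index them by atoms instead of ranks. If $Y_j$ has rank $i$, its \emph{window} and the scaled length of that window are
\[
I_j=[Y_{(l_i)},Y_{(u_i)}],\qquad Z_j=\frac{N}{2m}\,|I_j| .
\]
Call the window \emph{inner} if $m<i\le N-m$, and \emph{outer} otherwise. Let $S_j=\log Z_j$ for inner windows, and $S_j=\min(\log Z_j,0)$ for the $2m$ outer ones. Writing $\log^+t=\max(\log t,0)$, we have
\begin{equation}\label{decomp}
H_{m,N,a}=\frac1N\sum_{j=1}^NS_j+W+B,
\qquad B=\frac1N\sum_{j:\,I_j\ \mathrm{outer}}\log^+Z_j .
\end{equation}
By symmetry the pairs $(Y_j,S_j)$ are identically distributed, so only one of them has to be studied. The next lemma does this under the assumption
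\begin{equation}\label{moment}
\int\log^+|y|\,G(dy)<\infty .
\end{equation}

\begin{lemma}\label{spacing}
Let $H(G)$ be finite and let (\ref{moment}) hold. Then, under (\ref{regime}),
\[
E|S_1+\log g(Y_1)|\to0 .
\]
\end{lemma}

The main result follows. Let $R=Y_{(N)}-Y_{(1)}$, and consider the conditions
\begin{gather}
am/N\to\infty,\tag{C1}\label{C1}\\
(m/N)\log^+R\pto0.\tag{C2}\label{C2}
\end{gather}

\begin{theorem}\label{main}
Let $H(G)$ be finite, let (\ref{regime}) hold and let $a\to\infty$.
\begin{enumerate}
\item[(i)] If (\ref{moment}), \eqref{C1} and \eqref{C2} hold, then $H_{m,N,a}\pto H(G)$.
\item[(ii)] If $H_{m,N,a}\pto H(G)$, then \eqref{C1} and \eqref{C2} hold.
\end{enumerate}
\end{theorem}

The density need not be continuous or bounded. Part (i) also holds when $H(G)=-\infty$, the only other value that (\ref{moment}) permits; see Section A.3.

\section{The Posterior and the Choices of $m$, $a$ and $G$}

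Let $x_1,\ldots,x_n$ be i.i.d.\ from a fixed distribution $P$ with density $p$. The posterior estimator $H_{m,N,a}|x$ is (\ref{est}) with $a+n$ and $G_x$ in place of $a$ and $G$. Repeated atoms are listed with their multiplicities, and $m$ is not random. Probabilities refer jointly to the data, the atoms and the weights.

A window may now have length zero, and the estimator then equals $-\infty$. Consistency therefore requires
\begin{equation}
\Pr(\text{some window has length zero})\to0.\tag{C3}\label{C3}
\end{equation}
The following is a corrected form of Lemma 4 of APVW.

\begin{theorem}\label{posterior}
Let $P$ and $G$ both have finite entropy and a finite logarithmic moment as in (\ref{moment}). Let (\ref{regime}) hold, with $a/n\to0$ and $nm/N\to\infty$. If the posterior atoms satisfy \eqref{C2} and \eqref{C3}, then
\[
H_{m,N,a}|x\pto H(P).
\]
\end{theorem}

Example 4 shows that \eqref{C3} already forces $\liminf nm/N\ge1/2$. We do not settle the borderline case in which $nm/N$ stays bounded.

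The conditions are easy to check. For bounded supports, \eqref{C2} is automatic. If $G$, and for the posterior also $P$, has a finite absolute moment of some order $r>0$, then $E\max_j|Y_j|^r=O(N)$. Hence $\log^+R=O_p(\log N)$, and \eqref{C2} holds whenever $m=o(N/\log N)$. A window of length zero requires $m+1$ copies of one observation, which has probability at most
\[
n\binom{N}{m+1}n^{-m-1}\le N\Big(\frac{eN}{nm}\Big)^m .
\]
Thus \eqref{C3} holds when $nm/N\to\infty$ and $m\ge\log N$.

In particular, take the rule $m=\lfloor\sqrt N+0.5\rfloor$ adopted by APVW, and distributions with finite entropy and a moment of some positive order. The estimator is then consistent under the prior when $a/\sqrt N\to\infty$. It is consistent under the posterior when $a=o(n)$ and $N=o(n^2)$.

With this rule, and $N$ running through all integers, (\ref{moment}) can be deleted from Theorem \ref{main}. Indeed $\max_j|Y_j|\le R+|Y_1|$, so \eqref{C2} gives $\Pr(\max_j\log|Y_j|>3\sqrt N)\to0$. By independence, $N\Pr(\log|Y_1|>3\sqrt N)\to0$. Hence $\Pr(\log|Y_1|>t)=o(t^{-2})$, which implies (\ref{moment}).

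\section{Examples}

Each example below satisfies the hypotheses printed in APVW, and in each the conclusion fails. None of them is needed for the consistency proofs.

\medskip\noindent\textbf{Example 1 (small concentration).}
Let $G$ be uniform on $(0,1)$, $m=\lfloor\sqrt N+0.5\rfloor$ and $a=\sqrt N$. Then $am/N\to1$, so the estimator is inconsistent by Theorem \ref{main}(ii).

\medskip\noindent\textbf{Example 2 (wide windows).}
Let $G$ be exponential with mean 1 and $m=\lfloor N/\log\log N\rfloor$. Since $R/\log N\pto1$, we have $(m/N)\log^+R\pto1$. The estimator is therefore inconsistent however fast $a$ grows. The proof that \eqref{C2} is necessary also applies with $W=0$. So $H^V_{m,N}$ is inconsistent here as well, as is $H^{EPS}_{m,N}$, which differs from it by at most $2m/N$.

\medskip\noindent\textbf{Example 3 (no logarithmic moment).}
We adapt a construction of Devroye and Gy\"orfi (2021). Let $q_k=\kappa/(k^2\log k)$, $k\ge2$, with $\kappa$ chosen so that $\sum q_k=1$. Let $g$ be the indicator of the union of the blocks $[e^k,e^k+q_k]$, so that $H(G)=0$. Take $m=\lfloor\log\log N\rfloor$ and $a=N$. Then \eqref{C1} holds. So does \eqref{C2}, because $N\Pr(\log Y_1>\eta N/m)=O(m/\log N)$ for each $\eta>0$.

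The probability that some block with $k>N^{2/3}$ holds more than $m$ atoms is at most
\[
\sum_{k>N^{2/3}}(Nq_k)^{m+1}\le N(\kappa N^{-1/3})^m\to0 .
\]
Outside this event, the window of each atom in such a block reaches another block, so $\log Z_j\ge k-1$. Put $\xi_j=k-1$ if $Y_j$ lies in a block with $N^{2/3}<k\le N^{3/4}$, and $\xi_j=0$ otherwise. The average of the $\xi_j$ has mean tending to $\kappa\log(9/8)>0$ and variance at most $\kappa N^{-1/4}$. Thus $N^{-1}\sum_j\log^+Z_j$ does not tend to zero in probability. By (\ref{forced}) in the Appendix, the estimator is inconsistent.

\medskip\noindent\textbf{Example 4 (ties in the posterior).}
When $a/n\to0$, the fraction of atoms that are copies of observations tends to 1 in probability. Some observation is therefore copied at least $(1-o_p(1))N/n$ times. If $\limsup nm/N<1/2$, this number exceeds $2m$ with probability tending to 1, and then $H_{m,N,a}|x=-\infty$. An instance is $a=0.05$, $N=n^3$ and $m=\lfloor\sqrt N+0.5\rfloor$.

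\section{Conclusion}

The consistency of the APVW estimator follows from bounds on single summands. The dependence between overlapping windows, and between overlapping sums of weights, never has to be analysed. The same bounds identify the parameter sequences for which consistency holds under the prior, and they carry over to the posterior once ties are counted.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Proposition \ref{weights}}

Write $c=c_{i,a}$ and $\mu=(u_i-l_i)/N\ge m/N$. Then $c\sim\mathrm{Beta}(a\mu,a(1-\mu))$, so $Ec=\mu$ and $E(1/c)=(a-1)/(a\mu-1)$. Since $v^2\le e^v+e^{-v}-2$ for real $v$,
\[
\Big(E\Big|\log\frac{\mu}{c}\Big|\Big)^2\le E\Big(\frac{\mu}{c}+\frac{c}{\mu}-2\Big)
=\frac{1-\mu}{a\mu-1}\le\frac1{am/N-1}.
\]
Replacing the numerator $\mu$ by $2m/N$ changes $\log(\mu/c)$ for only $2m$ values of $i$, and by at most $\log2<1$. Averaging over $i$ gives the result.\eop

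\subsection{Proof of Lemma \ref{spacing}}

\underline{Step 1 (the limit).} For $G$-almost every $y$ we have $G'(y)=g(y)\in(0,\infty)$. Fix such a $y$ and condition on $Y_1=y$. For $t>0$, the number $K_t$ of atoms in $(y,y+tm/N]$ is binomial with mean $m(tg(y)+o(1))$. By Chebyshev's inequality, $K_t/m\pto tg(y)$. Taking $t$ on either side of $1/g(y)$ shows that the $m$th atom to the right of $y$ exists with probability tending to 1, and that $N/m$ times its distance from $y$ tends to $1/g(y)$ in probability. The same holds on the left. Integrating over $y$, we get
\begin{equation}\label{limit}
\Pr(I_1\text{ is inner})\to1,\qquad Z_1\,g(Y_1)\pto1 .
\end{equation}

\smallskip\noindent
\underline{Step 2 (short windows).} Let $s\ge1$ and $\delta=2m/(Ns^2)$. If $Z_1<s^{-2}$, then at least $m$ other atoms lie within $\delta$ of $Y_1$. For $j\ne1$, conditioning on $Y_j$ gives
\[
\Pr\big(|Y_1-Y_j|\le\delta,\ g(Y_1)\le s\big)\le2\delta s .
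\]
Since $2\delta sN/m=4/s$, Markov's inequality yields
\begin{equation}\label{short}
\Pr(Z_1<s^{-2})\le\Pr(g(Y_1)>s)+4/s .
\end{equation}

\smallskip\noindent
\underline{Step 3 (long windows).} Each gap between consecutive atoms belongs to at most $2m$ windows. The windows contained in $[-s,s]$ therefore have total length at most $4ms$, so at most $2N/s$ of them have $Z_j>s^2$. Any other inner window $[Y_{(i-m)},Y_{(i+m)}]$ has $Y_{(i-m)}<-s$ or $Y_{(i+m)}>s$. There are at most as many of these as there are atoms outside $[-s,s]$. Taking expectations and dividing by $N$, we get
\begin{equation}\label{long}
\Pr(Z_1>s^2,\ I_1\text{ is inner})\le\Pr(|Y_1|>s)+2/s .
\end{equation}

With $s=e^t$, (\ref{short}) and (\ref{long}) give
\[
\Pr(|S_1|>2t)\le\Pr(\log g(Y_1)>t)+\Pr(\log|Y_1|>t)+6e^{-t},\qquad t\ge0 .
\]
The right side is integrable in $t$ and does not depend on $m$ or $N$. Hence the variables $S_1+\log g(Y_1)$ are uniformly integrable. They tend to zero in probability by (\ref{limit}), and so in mean.\eop

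\subsection{Proof of Theorem \ref{main}(i)}

Consider the three terms of (\ref{decomp}). By symmetry and Lemma \ref{spacing},
\[
E\Big|\frac1N\sum_{j=1}^N\big(S_j+\log g(Y_j)\big)\Big|\le E|S_1+\log g(Y_1)|\to0,
\]
so $N^{-1}\sum_jS_j\pto H(G)$ by the law of large numbers for the $\log g(Y_j)$. Proposition \ref{weights} and \eqref{C1} give $W\pto0$. No window is longer than $R$, so by \eqref{C2},
\begin{equation}\label{outer}
0\le B\le\frac{2m}{N}\Big(\log\frac{N}{2m}+\log^+R\Big)\pto0 .
\end{equation}
This proves (i).\eop

\smallskip\noindent\textbf{Remark.} Suppose that (\ref{moment}) holds but $H(G)$ is not finite. For fixed $C>0$, the variables $\max(S_1,-C)$ are uniformly integrable by (\ref{long}) alone. By (\ref{limit}), $\max(-\log g(Y_1),-C)$ is then integrable, so $H(G)=-\infty$. The argument above gives $N^{-1}\sum_j\max(S_j,-C)\pto E\max(-\log g(Y_1),-C)$. Letting $C\to\infty$ shows that $H_{m,N,a}\pto-\infty$ under \eqref{C1} and \eqref{C2}.

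\subsection{Proof of Theorem \ref{main}(ii)}

Put $\Delta_j=\log(Z_jg(Y_j))$, with positive and negative parts $\Delta_j^+$ and $\Delta_j^-$. Neither (\ref{limit}) nor (\ref{short}) uses (\ref{moment}), and together they give $E\Delta_1^-\to0$. Hence
\[
H_{m,N,a}=H(G)+W+\frac1N\sum_{j=1}^N\Delta_j^++o_p(1).
\]
Let $X_i=Nc_{i,a}/(2m)$ and $Q=N^{-1}\sum_i\sqrt{X_i}$. Each weight occurs in at most $2m$ of the sums $c_{i,a}$, so $N^{-1}\sum_iX_i\le1$ and $Q\le1$. Since $-\log v\ge2(1-\sqrt v)$, we have $W\ge2(1-Q)\ge0$. Consistency therefore forces
\begin{equation}\label{forced}
EQ\to1\qquad\text{and}\qquad\frac1N\sum_{j=1}^N\Delta_j^+\pto0 .
\end{equation}

\smallskip\noindent
\underline{Condition \eqref{C1}.} Let $\rho(t)=\Gamma(t+\frac12)/(\sqrt t\,\Gamma(t))$, which is the mean of $\sqrt{\gamma/t}$ for $\gamma\sim\mathrm{gamma}(t,1)$. This function is continuous and less than 1, with limits 0 at 0 and 1 at infinity. For $m<i\le N-m$, the beta distribution gives $E\sqrt{X_i}=\rho(2am/N)/\rho(a)$. For the other $2m$ indices, $E\sqrt{X_i}\le1$. Since $EQ\to1$ and $a\to\infty$, we get $\rho(2am/N)\to1$, and so $am/N\to\infty$.

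\smallskip\noindent
\underline{Condition \eqref{C2}.} The windows whose ranks lie in one residue class modulo $m$ cover $[Y_{(1)},Y_{(N)}]$. There are at most $2N/m$ of them, so one has $Z_j\ge R/4$. Thus at least $m$ indices $j$ satisfy $\log^+(R/4)\le\Delta_j^++|\log g(Y_j)|$. With $C=\sqrt{N/m}$, it follows that
\[
\frac mN\log^+\frac R4\le\frac1N\sum_{j=1}^N\Delta_j^++\frac{Cm}{N}
+\frac1N\sum_{j=1}^N\big(|\log g(Y_j)|-C\big)^+ .
\]
The first term tends to zero in probability by (\ref{forced}), and the second is $\sqrt{m/N}$. The third tends to zero in mean because $H(G)$ is finite.\eop

\subsection{Proof of Theorem \ref{posterior}}

Put $\varepsilon=a/(a+n)\to0$ and $h=p+g$. Following (\ref{post}), give each atom an independent label $L_j$, equal to 0 with probability $\varepsilon$ and otherwise uniform on $\{1,\ldots,n\}$. Let $Y_j$ be a fresh draw from $G$ if $L_j=0$, and $Y_j=x_{L_j}$ otherwise. Rank tied atoms in uniformly random order, which preserves the symmetry among the atoms, and set $S_j=0$ when $Z_j=0$.

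By \eqref{C3}, (\ref{decomp}) holds with probability tending to 1. Proposition \ref{weights}, with $a+n$ for $a$, gives $W\pto0$, and (\ref{outer}) gives $B\pto0$. For any $P$-integrable $\phi$,
\[
\frac1N\sum_{j:\,L_j\ne0}\phi(Y_j)\to\int\phi\,dP\quad\text{in mean}.
\]
Indeed, for bounded $\phi$, conditioning on $x$ shows that the left side has mean $(1-\varepsilon)\int\phi\,dP$ and variance $O(1/N+1/n)$. The general case follows by truncation, because its mean absolute value is at most $\int|\phi|\,dP$.

Take $\phi=-\log p$, and put $\ell=\phi(Y_1)$ if $L_1\ne0$ and $\ell=0$ otherwise. The variables $\ell$ are uniformly integrable. As in Section A.3, it remains to prove $E|S_1-\ell|\to0$, for which we repeat the three steps of Section A.2.

Let $T$ be the number of other atoms equal to $Y_1$. Given $L_1$ and $Y_1$, it is zero or binomial, with mean and variance at most $N/n=o(m)$. Hence $T/m\pto0$, and Chebyshev's inequality gives $\Pr(T>m/2)\le1/m$ eventually.

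\smallskip\noindent
\underline{Step 1.} For $P$-almost every $y$, $P'(y)=p(y)\in(0,\infty)$ and $G'(y)$ is finite. Since $\Pr(L_1=0)\to0$, we may by symmetry condition on $L_1=1$ and $x_1=y$. Given $x$, the number $K_t$ of atoms in $A=(y,y+tm/N]$ is binomial with parameters $N-1$ and $G_x(A)$. Averaging over $x_2,\ldots,x_n$ gives
\begin{align*}
EK_t&=(N-1)\Big(\varepsilon G(A)+\frac{n-1}{a+n}P(A)\Big)=m(tp(y)+o(1)),\\
\mathrm{Var}\,K_t&\le EK_t+N^2P(A)/n=O(m+mN/n)=o(m^2).
\end{align*}
So $K_t/m$ and $(K_t+T)/m$ both tend to $tp(y)$ in probability. The number of atoms that are ranked after $Y_1$ and do not exceed $y+tm/N$ lies between $K_t$ and $K_t+T$. The same holds on the left. As before, $I_1$ is inner with probability tending to 1 and $Z_1\pto1/p(y)$. Therefore $S_1-\ell\pto0$.

\smallskip\noindent
\underline{Step 2.} With $s$ and $\delta$ as before, let $K$ count the atoms with $0<|Y_j-Y_1|\le\delta$. Given the labels, $Y_1$ and $Y_j$ are either equal or independent, and the density of $Y_1$ is at most $h$. Thus $E[K\mathbf{1}\{h(Y_1)\le s\}]\le2\delta sN=4m/s$. If $0<Z_1<s^{-2}$, then $K\ge1$ and $K+T\ge m$. So either $K\ge m/2$, or both $K\ge1$ and $T>m/2$. It follows that
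\begin{align*}
\Pr(0<Z_1<s^{-2})&\le\Pr(h(Y_1)>s)+\frac8s+\min\Big(\frac{4m}{s},\frac1m\Big)\\
&\le\int_{\{h>s\}}h(y)\,dy+\frac{10}{\sqrt s}.
\end{align*}

\smallskip\noindent
\underline{Step 3.} The count leading to (\ref{long}) is deterministic and allows ties. So (\ref{long}) still holds, and now $\Pr(|Y_1|>s)\le\int_{|y|>s}h(y)\,dy$.

\smallskip
By the hypotheses and the inequality $h\le2\max(p,g)$, both $\int h\log^+h$ and $\int h(y)\log^+|y|\,dy$ are finite. With $s=e^t$, the bounds of Steps 2 and 3 are therefore integrable over $t\ge0$, and they do not depend on $m$, $N$, $n$ or $a$. Hence the variables $S_1-\ell$ are uniformly integrable, and Step 1 gives $E|S_1-\ell|\to0$.\eop

\end{document}
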